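# Repeated Posted-Price Auctions with a More Patient Seller: a Concave Functional and the Complexity of Optimal Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a seller who commits to a pricing algorithm and sells for $T$ rounds to a less patient strategic buyer with a fixed private valuation. Vanunts and Drutsa reduced her problem to a maximization in $2^T-1$ variables. We show that a concave functional determines the optimal revenue up to the worth of $O(\log\log\Gamma^{\mathsf S})$ rounds, where $\Gamma^{\mathsf S}\le T$ is the seller's effective horizon. This bound is tight and is attained in polynomial time. It leads to an efficient polynomial-time approximation scheme, which is fully polynomial when the buyer's discount rate is at most $1/2$. For general geometric discounts, no fully polynomial scheme exists unless P = NP.

## 1 Introduction

An ad exchange often offers similar impressions to the same advertiser many times. The advertiser knows that his answers affect later prices and responds accordingly. If the two sides are equally patient, the exchange can do no better than to repeat the Myerson price. If the exchange is more patient, changing prices pays, and the question is how to choose them.

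Vanunts and Drutsa [11, Th. 3] gave an answer for a finite horizon $T$, a continuous valuation distribution with CDF $F$, and a *regular* buyer discount (one under which distinct sets of rounds have distinct total weights). The optimal revenue is then the maximum of $(1-F(\mathbf v))^{\mathsf T}\Xi\,\mathbf v$ over ordered vectors $\mathbf v\in\mathbb R_+^{2^T-1}$, for an explicit matrix $\Xi$. For long games they freeze the prices after $\tau$ rounds. In the infinite game, their error bound reaches $\varepsilon\Gamma^{\mathsf S}$ only with $2^{\Theta(\Gamma^{\mathsf S}\log(1/\varepsilon))}$ variables, and no running time is proved for finding the maximum.

In this work, we first remove all three hypotheses from the reduction (Th. 1). Second, we replace it by a *concave* problem that is solvable in polynomial time and loses only $O(\log\log\Gamma^{\mathsf S})$, uniformly in the distribution and in both discount rates (Th. 2). For uniform valuations, this gives the leading term of the optimal revenue in closed form (Cor. 1). Third, we reach any accuracy $\varepsilon\Gamma^{\mathsf S}$ in time $\mathrm{poly}(\Gamma^{\mathsf S})+2^{\tilde O(1/\varepsilon)}$ (Th. 3). Finally, we prove that inverse-polynomial accuracy is NP-hard (Th. 4). *The main contribution is the removal of the exponential dependence on the horizon, together with a proof that the dependence on the accuracy cannot also be made polynomial unless P = NP.*

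## 2 Problem statement and preliminaries

**Setup.** There are $T\le\infty$ rounds. A pricing algorithm deterministically maps the buyer's past answers to a price $p_t\ge0$. Knowing the algorithm and his valuation $v$, the buyer picks a strategy $\mathbf a\in\{0,1\}^T$ that maximizes $\sum_t\beta_ta_t(v-p_t)$. Such a strategy exists [11, Prop. A.3]. The seller earns $\sum_t\sigma_ta_tp_t$ and knows the distribution of the valuation $V$. We write OPT for the supremum of her expected revenue over algorithms and measurable selections of best responses. Under the hypotheses of [11], ties have probability zero, so this is the same optimum.

Unless stated otherwise,
$$V\in[0,1],\qquad \beta_t=\gamma_{\mathsf B}^{t-1},\qquad \sigma_t=\gamma_{\mathsf S}^{t-1},\qquad 0<\gamma_{\mathsf B}\le\gamma_{\mathsf S}\le1,\qquad\gamma_{\mathsf B}<1.$$
The sums $\Gamma^{\mathsf B}=\sum_t\beta_t$ and $\Gamma^{\mathsf S}=\sum_t\sigma_t$ are assumed finite. Each is within a factor of 2 of $\min\{T,1/(1-\gamma)\}$ for its rate $\gamma$.

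In algorithmic statements, the rates and the probabilities of grid intervals are available as rational numbers. Running times omit a factor polynomial in their bit length.

**Notations and auxiliary definitions.** Put $c_t=\sigma_t/\beta_t$, $c_0=0$, and $d_t=c_t-c_{t-1}\ge0$. The *quantity* of a strategy is $q(\mathbf a)=\sum_t\beta_ta_t$, and $q_t(\mathbf a)$ is its part bought in rounds $1,\dots,t$. Let $G_t=\sum_{s=t}^T\beta_s$. For $y\ge0$ and real $z$, define
$$K_{\mathbf a}(y)=\sum_tc_t\,\big|[q_{t-1}(\mathbf a),q_t(\mathbf a)]\cap[y,\infty)\big|=\sum_td_t\min\{q(\mathbf a)-q_{t-1}(\mathbf a),\,(q(\mathbf a)-y)^+\},\tag{1}$$
$$N(z)=\sum_td_t\min\{G_t,z^+\}.$$
Thus $K_{\mathbf a}(y)$ is the seller's weight of everything that $\mathbf a$ buys after its first $y$ units. It is nonincreasing in $y$ and at most $\Gamma^{\mathsf S}$. We use four properties.

- **(P1)** On $[0,\infty)$, $N$ is nondecreasing, concave and subadditive. Its slope on $(G_{t+1},G_t)$ is $c_t$, and $N(G_t)=\sum_{s\ge t}\sigma_s$.
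- **(P2)** $K_{\mathbf a}(y)\le N(q(\mathbf a)-y)$. Equality holds if, for some $t$, $\mathbf a$ accepts from round $t$ on and $q(\mathbf a)-y\le G_t$.
- **(P3)** If $\mathbf a$ rejects an initial segment of rounds and at most $k$ others, then $K_{\mathbf a}(y)\ge N(q(\mathbf a)-y)-k$.
- **(P4)** $N(\gamma_{\mathsf B}z)\ge N(z)-1$ for $z\le\Gamma^{\mathsf B}$.

The first two are immediate from the definitions. For (P3), restore the $k$ rounds in the first argument of each minimum in (1). This gives $N(q(\mathbf a)-y)$, and restoring round $s$ adds at most $c_s\beta_s\le1$. For (P4), write $z=G_{t+1}+\lambda\beta_t$ with $\lambda\in[0,1]$. Then $\gamma_{\mathsf B}z\ge G_{t+2}+\lambda\beta_{t+1}$, so the loss is at most $\lambda\sigma_t+(1-\lambda)\sigma_{t+1}\le 1$, where terms beyond $T$ are zero.

**Research questions.** (1) *Can the exponential dimension in [11] be avoided?* (2) *How large is the optimal revenue?* (3) *To what accuracy can it be computed in polynomial time?*

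**Related work.** The closest work is [11]. A second line studies worst-case regret against the same buyer [1, 3, 5], following the work of Kleinberg and Leighton [7] on truthful buyers. Its benchmark is the full surplus, which can exceed OPT by order $\Gamma^{\mathsf S}$ when the two horizons are comparable. Such bounds therefore do not locate OPT. Recently, Zuo [12] obtained tight regret for menus and showed that adaptive mechanisms are equivalent to direct ones in which the buyer may misreport and later quit. Deng et al. [2] study optimal price curves for a patient seller of a *single* item. We know of no earlier polynomial-time scheme or hardness result for the repeated problem.

Th. 1 combines Myerson's envelope argument [8] with the postponement of payments, an idea present in [11, Prop. 1] and [12]. The rounding in Sec. 4 borrows Rényi's greedy expansions [10] and the doubly exponential search of [7]. The hardness proof uses a quadratic Sidon set in the manner of [4].

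## 3 Any horizon and any distribution: an exact formula

A *plan* is a measurable map $v\mapsto\mathbf a(v)$ on $\mathbb R_+$ such that $Q(v)=q(\mathbf a(v))$ is nondecreasing. Its *yield* is
$$Y(v)=\int_0^vK_{\mathbf a(v)}(Q(u))\,du.$$

**The yield bounds the revenue.** Fix an algorithm. Let $\mathrm{pay}(\mathbf a)=\sum_t\beta_ta_tp_t$, and let $\mathbf a(v)$ be a best response of type $v$. The optimal surplus $S(v)$ is convex, vanishes at 0, and has subgradient $Q(v)$. Hence $\mathbf a(\cdot)$ is a plan and $S(v)=\int_0^vQ$.

Every strategy $\mathbf b$ satisfies $\mathrm{pay}(\mathbf b)\ge wq(\mathbf b)-S(w)$ for all $w\ge 0$. Maximizing over $w\in[0,v]$ gives
$$\mathrm{pay}(\mathbf b)\ge\int_0^v(q(\mathbf b)-Q(u))^+du,\tag{2}$$
with equality for $\mathbf b=\mathbf a(v)$. Let $\mathbf a^{<t}$ follow $\mathbf a=\mathbf a(v)$ before round $t$ and reject from then on. The revenue from type $v$ is $\sum_td_t\,(\mathrm{pay}(\mathbf a)-\mathrm{pay}(\mathbf a^{<t}))$. By (2) and (1), this is at most $Y(v)$.

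**The yield is attained.** Given a plan and $M>0$, put $P(y)=\int_0^M(y-Q(u))^+du$. To a buyer who has bought quantity $y$ before round $t$, offer
$$p_t=\big(P(y+\beta_t)-P(y)\big)/\beta_t\in[0,M].\tag{3}$$
Then $\mathrm{pay}(\mathbf b)=P(q(\mathbf b))$ for every $\mathbf b$. Each $v\le M$ is a subgradient of $P$ at $Q(v)$, so $\mathbf a(v)$ is a best response. Moreover, (2) is an equality whenever $q(\mathbf b)\le Q(v)$, so type $v$ brings exactly $Y(v)$. Types above $M$ accept everything and bring nonnegative revenue. Letting $M\to\infty$, we obtain:

**Theorem 1.** *Let $T\le\infty$, let the discounts be any positive summable sequences with $\sigma_t/\beta_t$ nondecreasing, and let $V$ have any distribution on $\mathbb R_+$. Then $\mathrm{OPT}=\sup\mathbb E[Y(V)]$, where the supremum is over plans.*

Under the hypotheses of [11], a plan is described by its $2^T-1$ switching points, which are the variables used there. Suppose instead that $V$ takes values $0=v_0<v_1<\dots<v_m$ with probabilities $f_i\ge0$, and put $\delta_j=v_{j+1}-v_j$. Since $K_{\mathbf a}$ is nonincreasing, plans that are constant on each $[v_j,v_{j+1})$ suffice. So OPT is the supremum of
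$$\Lambda=\sum_{0\le j<i\le m}f_i\,\delta_j\,K_{\mathbf a^i}(q(\mathbf a^j))\tag{4}$$
over *profiles*, that is, lists of strategies with $q(\mathbf a^0)\le\dots\le q(\mathbf a^m)$. One may take $\mathbf a^0=\mathbf 0$.

The next lemma, proved in App. A.1, collects three ways to simplify a plan. From here on, the standing assumptions apply again.

**Lemma 1.**

*(a) Let $y(\cdot)\ge0$ be nondecreasing, and let a measurable map $\mathbf b(\cdot)$ take finitely many values, with $q(\mathbf b(v))\le y(v)$. Then some plan using only these strategies has $Y(v)\ge\int_0^vK_{\mathbf b(v)}(y(u))\,du$ for all $v\in[0,1]$.*

*(b) Let $V'$ be $V$ rounded down to a finite grid containing 0, with $V-V'\le h$. Then $\mathrm{OPT}(V)\le\mathrm{OPT}(V')+h\Gamma^{\mathsf S}$. Every profile for $V'$, extended to a step plan, earns its value $\Lambda$ on $V$.*

*(c) The game cut off after $\tau$ rounds satisfies $\mathrm{OPT}_\tau\le\mathrm{OPT}\le\mathrm{OPT}_\tau+\sum_{t>\tau}\sigma_t$.*

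In (c), the error is at most $\varepsilon\Gamma^{\mathsf S}$ for some $\tau=O(\Gamma^{\mathsf S}\log(2/\varepsilon))$.

## 4 Reduction to a concave functional

Replacing $K$ by its bound (P2) leaves only the quantities. For nondecreasing $Q:\mathbb R_+\to[0,\Gamma^{\mathsf B}]$, put
$$U(Q)=\mathbb E\int_0^VN\big(Q(V)-Q(u)\big)\,du,\qquad U^*=\sup_QU(Q).\tag{5}$$
The functional $U$ is concave for every distribution, and $\mathrm{OPT}\le U^*$.

The difficulty lies in the converse. A given quantity need not be realized by any strategy, and by (P3) each rejection spent on approaching it may cost a full round. We use a delayed start and six further rejections to place each type coarsely. Nearby types are then separated by the timing of $r$ more rejections, where
$$r=\min\{j\ge1:\ 2^{2^j}\ge\Gamma^{\mathsf S}\}.$$
This gives the following proposition (App. A.2).

**Proposition 1.** *For every nondecreasing $Q:\mathbb R_+\to[0,\Gamma^{\mathsf B}]$, there is a plan with $\mathrm{poly}(\Gamma^{\mathsf S})$ steps such that*
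$$Y(v)\ge\int_0^vN(Q(v)-Q(u))\,du-O(r)\qquad\text{for all }v\in[0,1].$$
*The implied constant is absolute. For finite $T$, the plan is computable from $Q$ in time $\mathrm{poly}(T)$.*

**Finding the pricing.**

1. Cut the game to $O(\Gamma^{\mathsf S}\log 2\Gamma^{\mathsf S})$ rounds and round $V$ down to a uniform grid of $O(\Gamma^{\mathsf S})$ points. By Lemma 1, this loses $O(1)$.
2. Maximize $\sum_{j<i}f_i\delta_jN(x_i-x_j)$ over $0=x_0\le\dots\le x_m\le\Gamma^{\mathsf B}$ in the shortened game. This is a linear program of polynomial size, and its value bounds (4).
3. Apply Prop. 1 to the step function defined by the $x_i$.
4. Post the prices (3) with $M=1$.

Together with the matching example in App. A.3, this proves:

**Theorem 2.** *There is an absolute constant $C$ such that, for every horizon, every pair of rates and every distribution on $[0,1]$,*
$$U^*-Cr\le\mathrm{OPT}\le U^*,\qquad r=O(\log\log(\Gamma^{\mathsf S}+2)).$$
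*A pricing algorithm that earns at least $\mathrm{OPT}-Cr$ can be found in time $\mathrm{poly}(\Gamma^{\mathsf S})$. The order of the gap is exact: $U^*-\mathrm{OPT}=\Omega(\log\log T)$ for uniform $V$, $\gamma_{\mathsf S}=1$ and $\gamma_{\mathsf B}=1/2$.*

**Uniform valuations.** Let $T=\infty$ and $V\sim U[0,1]$, the case explored numerically in [11]. Suppose $s=\ln\gamma_{\mathsf S}/\ln\gamma_{\mathsf B}\in(0,1)$. By (P1), $N(z)$ agrees with $\Gamma^{\mathsf S}(z/\Gamma^{\mathsf B})^s$ at every $G_t$. So these functions differ by at most 1 on $[0,\Gamma^{\mathsf B}]$.

The law $\mu$ of $Q(V)/\Gamma^{\mathsf B}$ can be any probability measure on $[0,1]$. Hence
$$U^*=\tfrac12\Gamma^{\mathsf S}\max_\mu\iint|x-y|^s\,d\mu(x)\,d\mu(y)+O(1).$$
By a classical result of Pólya and Szegő [9], the corresponding maximum on $[-1,1]$ is $\pi^{-1/2}\,\Gamma(\frac{1+s}2)\,\Gamma(1-\frac s2)$, where $\Gamma(\cdot)$ is Euler's function. It is attained by the density proportional to $(1-x^2)^{-(1+s)/2}$. Rescaling gives:

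**Corollary 1.** *For $T=\infty$, $V\sim U[0,1]$ and $\gamma_{\mathsf B}<\gamma_{\mathsf S}<1$,*
$$\mathrm{OPT}=\frac{\Gamma(\frac{1+s}2)\,\Gamma(1-\frac s2)}{2^{1+s}\sqrt\pi}\;\Gamma^{\mathsf S}+O\big(\log\log(\Gamma^{\mathsf S}+2)\big).$$

The coefficient tends to Myerson's $1/4$ as $s\to1$ and to the full surplus $1/2$ as $s\to0$.

## 5 Efficient approximation to any accuracy

**A recursion for $\gamma_{\mathsf B}\le1/2$.** In this range, and for finite $T$, quantities order the strategies lexicographically. The types that reach a node of the pricing tree then form an interval, and their effect on all higher types is captured by one number $\mu$. Write $f[k,h)=\sum_{k\le i<h}f_i$, $v_{m+1}=v_m$ and $\lambda=\gamma_{\mathsf B}/\gamma_{\mathsf S}$.

**Proposition 2.** *Let $T<\infty$ and $\gamma_{\mathsf B}\le1/2$. The maximum of (4) equals $W_1(0,m+1,0)$, where $W_{T+1}=0$ and*
$$\begin{aligned}W_t(l,h,\mu)=\max_{l\le k\le h}\Big\{&f[k,h)\,v_k-\mu\,(v_h-v_k)+\gamma_{\mathsf S}W_{t+1}(k,h,\lambda\mu)\\&+\gamma_{\mathsf S}W_{t+1}\big(l,k,\lambda(\mu+f[k,h))\big)\Big\}.\end{aligned}\tag{6}$$

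**The general scheme.** If $Cr\le\varepsilon\Gamma^{\mathsf S}$, Th. 2 already gives accuracy $\varepsilon\Gamma^{\mathsf S}$. Otherwise $\Gamma^{\mathsf S}=\tilde O(1/\varepsilon)$, and Lemma 1 leaves $\tilde O(1/\varepsilon)$ rounds and types. We then solve (6) on a grid or, if $\gamma_{\mathsf B}>1/2$, enumerate the approximate gaps between consecutive quantities. The proofs are in App. A.3.

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$, a pricing algorithm that earns at least $\mathrm{OPT}-\varepsilon\Gamma^{\mathsf S}$ can be computed, together with its revenue, in time $\mathrm{poly}(\Gamma^{\mathsf S})+2^{\tilde O(1/\varepsilon)}$. If $\gamma_{\mathsf B}\le1/2$, time $\mathrm{poly}(\Gamma^{\mathsf S},1/\varepsilon)$ suffices.*

Constant pricing gives $\mathrm{OPT}\ge\Gamma^{\mathsf S}\max_pp\,\mathbb P[V\ge p]$. So the guarantee is also multiplicative whenever the static revenue is bounded away from zero.

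## 6 Limits of efficient approximation

When $\gamma_{\mathsf B}$ is close to 1, a strategy can move one rejection later and another earlier while barely changing its quantity. The effect of this move on revenue depends on the strategies of two prescribed lower types, with opposite signs. We let those two types represent vertices of a graph, and the higher type an edge between them. App. A.4 turns this into a reduction from Independent Set.

**Theorem 4.** *There is a constant $c$ such that approximating OPT within $T^{-c}$ is NP-hard, with $T$ given in unary. This holds for $\gamma_{\mathsf S}=1$, a regular geometric buyer discount, and valuations in $[1/2,1]$ with either finite support or a piecewise constant density.*

*Consequently, unless P = NP, the time in Th. 3 cannot be made $\mathrm{poly}(\Gamma^{\mathsf S},1/\varepsilon)$ for all rates. Under the Exponential Time Hypothesis, it cannot be made $\mathrm{poly}(\Gamma^{\mathsf S})\,2^{(1/\varepsilon)^{o(1)}}$.*

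## 7 Conclusions

The optimal revenue of a more patient seller equals the value of a concave problem up to a tight doubly logarithmic term. Her problem has an efficient polynomial-time approximation scheme and, unless P = NP, no fully polynomial one. Two questions remain open. Our hard instances have $\gamma_{\mathsf B}\to1$, so a fully polynomial scheme may exist for each fixed $\gamma_{\mathsf B}\in(1/2,1)$. Also, we do not obtain a multiplicative guarantee that is uniform over all distributions.

## References

[1] K. Amin, A. Rostamizadeh, U. Syed. Learning prices for repeated auctions with strategic buyers. NeurIPS, 2013.

[2] Y. Deng, J. Mao, B. Sivan, K. Wang. Optimal pricing schemes for an impatient buyer. arXiv:2106.02149.

[3] A. Drutsa. Horizon-independent optimal pricing in repeated auctions with truthful and strategic buyers. WWW, 2017.

[4] P. Erdős, P. Turán. On a problem of Sidon in additive number theory, and on some related problems. J. London Math. Soc. 16, 1941.

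[5] N. Haghtalab, T. Lykouris, S. Nietert, A. Wei. Learning in Stackelberg games with non-myopic agents. EC, 2022.

[6] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? J. Comput. Syst. Sci. 63, 2001.

[7] R. Kleinberg, T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. FOCS, 2003.

[8] R. Myerson. Optimal auction design. Math. Oper. Res. 6, 1981.

[9] G. Pólya, G. Szegő. Über den transfiniten Durchmesser (Kapazitätskonstante) von ebenen und räumlichen Punktmengen. J. Reine Angew. Math. 165, 1931.

[10] A. Rényi. Representations for real numbers and their ergodic properties. Acta Math. Acad. Sci. Hungar. 8, 1957.

[11] A. Vanunts, A. Drutsa. Optimal pricing in repeated posted-price auctions with different patience of the seller and the buyer. NeurIPS, 2019.

[12] S. Zuo. The power of menus in dynamic pricing: optimal regret and equivalence results. arXiv:2604.24093, 2026.

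# A Missing proofs

## A.1 Proofs from Section 3

*Proof of Lemma 1.* (a) Put $w(\mathbf b)=\int_0^1K_{\mathbf b}(y(u))\,du$. If $q(\mathbf b)\le y(v)$, the integrand vanishes for $u\ge v$. Let $\mathbf a(v)$ maximize $w$ among the given strategies of quantity at most $y(v)$, with ties broken by a fixed order.

If $u<v$ and $\mathbf a(u)\ne\mathbf a(v)$, then $q(\mathbf a(v))>y(u)\ge q(\mathbf a(u))$. So $\mathbf a(\cdot)$, continued as a constant beyond 1, is a plan. Since $Q\le y$, we get $Y(v)\ge w(\mathbf a(v))\ge w(\mathbf b(v))$.

(b) The yield of a step plan is constant on each cell, which gives the second claim. For the first, take any plan. In each cell of positive probability, choose $w_i\le v_i+h$ such that $Y(w_i)$ is at least the conditional mean of $Y(V)$ on the cell. In the other cells, take $w_i=v_i$. Then $\mathbf a^i=\mathbf a(w_i)$ is a profile, and
$$Y(w_i)\le h\Gamma^{\mathsf S}+\int_0^{v_i}K_{\mathbf a^i}(Q(u+h))\,du\le h\Gamma^{\mathsf S}+\sum_{j<i}\delta_jK_{\mathbf a^i}(q(\mathbf a^j)).$$

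(c) Padding a plan with rejections preserves its yield. Conversely, let $\mathbf b(v)$ be $\mathbf a(v)$ cut off after round $\tau$. The first form of (1) gives $K_{\mathbf a(v)}\le K_{\mathbf b(v)}+\sum_{t>\tau}\sigma_t$. Apply (a) with $y=Q$. ∎

## A.2 Proofs from Section 4

*Proof of Proposition 1.* Write $\gamma=\gamma_{\mathsf B}$, $H=1/(1-\gamma)$ and $w(Z)=\sum_{t\in Z}\gamma^{t-1}$. We build a set $Z(v)=Z'(v)\cup Z''(v)\subset\mathbb N$ of rounds to reject. For now, rounds beyond $T$ are allowed.

**Coarse part.** Suppose $\gamma\ge1/2$. Put
$$m_0=\lceil\Gamma^{\mathsf B}\rceil^2,\qquad h=1/m_0,\qquad\nu=(1-\gamma)/(3m_0+3).$$
Since $H\ge2$, we have $1/\nu\le7.5H^3\le H^6$. Let $k$ be the least integer with $H\gamma^k<\nu$, so that $k=O(H\log H)$. A valuation $v$ lies in cell $i=\lfloor v/h\rfloor$, whose target is
$$X_i=\gamma\,Q((i+1)h)+3\nu(i+1)\in[3\nu,\Gamma^{\mathsf B}].$$
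Start with the remainder $R=\Gamma^{\mathsf B}-X_i$ and scan $t=1,2,\dots$ until $R\le\nu$. Whenever $R\ge\gamma^{t-1}$, insert $t$ into $Z'$ and subtract $\gamma^{t-1}$ from $R$.

The initial run of insertions has weight at most $\Gamma^{\mathsf B}-3\nu$, so it ends before round $\min\{k,T\}$. After the first skipped round, $R<1$, and $R<\gamma^{t-2}$ whenever round $t$ is examined. Indeed, a skip preserves this invariant, and an insertion multiplies $R$ by less than $1-\gamma\le\gamma$. Hence the scan stops, after at most six further insertions. Each of them has $\gamma^{t-2}>\nu>\gamma^{k-1}$, so $t\le k$. Thus
$$Z'\subset[1,k],\qquad \Gamma^{\mathsf B}-w(Z')\in[X_i,X_i+\nu].$$

If $\gamma<1/2$, take instead $h=k=2$, $\nu=1/2$ and $Z'=\emptyset$, so there is only one cell. In both cases, $\lambda:=\gamma^k\le1/4$ and $H\lambda<\nu\le1/2$.

**Fine part.** Let $n_s=2^{2^{s-1}}$, so that $n_1\cdots n_{s-1}=n_s/2$. Expand the fractional part of $v/h$ in the mixed radix $n_1,n_2,\dots$, with digits $0\le\xi_s<n_s$. Set
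$$Z''(v)=\{k(n_s+\xi_s)+1:\ 1\le s\le r\}.$$
These rounds exceed $k$ and increase with $s$, because $2n_s\le n_{s+1}$. Also $w(Z'')\le\lambda^2/(1-\lambda)<\nu$. Define $y(v)=\Gamma^{\mathsf B}-w(Z(v))\ge0$.

**Separation of types.** Fix $v$. For $u<v$, put $z=y(v)-y(u)$. There are three cases.

1. *$u$ is in a lower cell.* Then $z\ge\gamma(Q(v)-Q(u+h))^++\nu$. By (P4), $N(z)\ge N(Q(v)-Q(u+h))-1$. Since $\nu>G_{k+1}$, we also have $N(z)\ge\Gamma^{\mathsf S}-k$.
2. *$u$ is in the same cell, and the digits first differ at $s\le r$.* With $p=n_s+\xi_s(u)$, we have $z\ge\lambda^p-\lambda^{p+1}/(1-\lambda)\ge H\lambda^{p+1}\ge G_{k(p+1)+1}$. Hence $N(z)\ge\Gamma^{\mathsf S}-2kn_s$. Such $u$ have measure at most $2h/n_s$.
3. *Otherwise,* $z=0$. Such $u$ have measure at most $2h/n_{r+1}\le2h/\Gamma^{\mathsf S}$.

In particular, $y$ is nondecreasing, and
$$\int_{(v-h)^+}^v(\Gamma^{\mathsf S}-N(z))\,du\le\min\{h\Gamma^{\mathsf S},\ hk+4hkr+2h\}=O(r).$$
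For the last step, note that $hk=4$ if $\gamma<1/2$. If $\gamma\ge1/2$ and $T>H$, then $h\le4/H^2$, so $hk=O(1)$. If $\gamma\ge1/2$ and $T\le H$, then $h\le4/T^2$, so $h\Gamma^{\mathsf S}\le4$.

For $u\le v-h$, use case 1 and shift the variable by $h$. Since $N\le\Gamma^{\mathsf S}$, the two ranges together give
$$\int_0^vN(y(v)-y(u))\,du\ge\int_0^vN(Q(v)-Q(u))\,du-O(r).\tag{7}$$

**The plan.** Let $\mathbf b(v)$ reject exactly the rounds in $Z(v)\cap[1,T]$. Put $\omega=(r+6)\beta_T$, or $\omega=0$ if $T=\infty$. Then $y(v)\le q(\mathbf b(v))\le y(v)+\omega$ and $N(\omega)\le r+6$. The nondecreasing function $\bar y(v)=\max_{u\le v}q(\mathbf b(u))$ is therefore at most $y(v)+\omega$. By (P3) and subadditivity,
$$K_{\mathbf b(v)}(\bar y(u))\ge N(y(v)-y(u))-2(r+6).$$
Lemma 1(a), applied to $\mathbf b$ and $\bar y$, and (7) give the required plan. It has $O(\lceil\Gamma^{\mathsf B}\rceil^2n_{r+1})=\mathrm{poly}(\Gamma^{\mathsf S})$ steps. Computing it requires only the rounds up to $T$. ∎

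## A.3 Proofs from Section 5 and tightness in Theorem 2

*Proof of Proposition 2.* Since $\beta_t>G_{t+1}$, profiles are exactly the lexicographically ordered lists. A profile is thus specified by splitting, at every node, the interval $[l,h)$ of arriving types into those who reject, $[l,k)$, and those who accept, $[k,h)$.

Types with identical strategies contribute nothing to (4) as a pair. If $j<i$ first differ in round $t$, then $q(\mathbf a^j)\in[q_{t-1}(\mathbf a^i),q_t(\mathbf a^i)]$, so
$$K_{\mathbf a^i}(q(\mathbf a^j))=\sum_{s\ge t}\sigma_sa^i_s-c_t\sum_{s>t}\beta_sa^j_s.$$
Collect the terms of (4) that come from acceptances at one node of round $s$. The positive terms have $i\in[k,h)$ and $j<k$, and they sum to $\sigma_sf[k,h)v_k$. The negative terms have $j\in[k,h)$ and $i\ge h$, and they sum to $-\sigma_s\mu(v_h-v_k)$. Here
$$\mu=\sum_{i\ge h}f_i\,c_{t(i)}/c_s\in[0,1],$$
and $t(i)<s$ is the round in which type $i$ left the path to this node. At the two children, $\mu$ becomes $\lambda\mu$ and $\lambda(\mu+f[k,h))$. This is (6). ∎

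*Proof of tightness in Theorem 2.* For $\gamma_{\mathsf S}=1$, $\gamma_{\mathsf B}=1/2$ and $0<z\le1$, (P1) gives $N(z)\ge T-\lceil\log_2(2/z)\rceil$. Taking $Q(v)=\min\{v,1\}$ shows that $U^*\ge T/2-O(1)$.

Now round $V$ down to multiples of $1/T$, which loses at most 1, and drop the nonpositive term $-\mu(v_h-v_k)$ from (6). What remains is the revenue from posting the prices $v_k$ to a *truthful* buyer. Kleinberg and Leighton [7, Sec. 2] proved that, against a truthful buyer whose fixed valuation is uniform on $[0,1]$, every algorithm has expected revenue at most $T/2-\Omega(\log\log T)$. ∎

*Proof of Theorem 3.* It suffices to achieve error $O(\varepsilon\Gamma^{\mathsf S})$. As explained in Sec. 5, we may assume that there are $\tau=\tilde O(1/\varepsilon)$ rounds and that $m=\lceil1/\varepsilon\rceil$.

Let $\gamma_{\mathsf B}\le1/2$. In (6), round $\mu$ down to a multiple of $\varepsilon/\tau$ at each transition. There are then polynomially many states. For a fixed profile, every $\mu$ changes by at most $\varepsilon$. The numbers $v_h-v_k$ sum to at most 1 over the nodes of one round, so the value of the profile changes by at most $\varepsilon\Gamma^{\mathsf S}$.

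Let $\gamma_{\mathsf B}>1/2$. For a vector $g\ge0$, put
$$w_i(\mathbf a)=f_i\sum_{j<i}\delta_j\sum_td_t\min\{q(\mathbf a)-q_{t-1}(\mathbf a),\ g_{j+1}+\dots+g_i\}.$$
Maximize $\sum_iw_i(\mathbf a^i)$ subject to $q(\mathbf a^i)\ge q(\mathbf a^{i-1})+g_i$ for all $i$. This is a longest-path problem with $m$ layers of $2^\tau$ nodes. By (1), every feasible profile has $\Lambda\ge\sum_iw_i(\mathbf a^i)$.

Let $g_i^*=q(\mathbf a^i)-q(\mathbf a^{i-1})\le\tau$ be the gaps of an optimal profile. Replace those below $\varepsilon\beta_\tau/m$ by 0, and round the others down to the form $\tau(1-\varepsilon)^l$ with integer $l\ge0$. For the resulting $g$, the optimal profile is feasible and satisfies
$$\sum_iw_i(\mathbf a^i)\ge(1-\varepsilon)\Lambda-c_\tau\varepsilon\beta_\tau\ge\Lambda-2\varepsilon\Gamma^{\mathsf S}.$$
Since $\beta_\tau\ge2^{-\tau}$, each $g_i$ has $\mathrm{poly}(1/\varepsilon)$ possible values. Trying all vectors takes time $2^{\tilde O(1/\varepsilon)}$. ∎

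## A.4 Proofs from Section 6

*Proof of Theorem 4.* Take a graph on $\{1,\dots,n\}$ with independence number $\alpha$, where $n$ is large. Edges are written $e=uw$ with $u<w$. For a large integer constant $C_1$, put
$$\ell=n^{C_1},\quad L=\ell^2,\quad\eta=L^{-4},\quad\gamma_{\mathsf B}=\gamma=1-\eta,\quad\gamma_{\mathsf S}=1,\quad t_u=L(2nu^2+u).$$
Let $T$ be the least integer with $\gamma^T\le\eta^3$. We write $O^*(x)$ for a quantity of absolute value at most $n^{O(1)}x$, with an exponent independent of $C_1$.

We have $t_u\le3n^3L$. The sums $t_u+t_w$ with $u<w$ are distinct multiples of $L$, since each determines $u+w$ and $u^2+w^2$. The discount is regular, because a nonzero polynomial with coefficients in $\{0,\pm1\}$ has no rational root in $(0,1)$. Write $|\mathbf a|=K_{\mathbf a}(0)$ for the number of purchases, and $B_j=\beta_1+\dots+\beta_j$.

**The function $N$.** All its slopes on $[0,\Gamma^{\mathsf B}]$ are at least 1. Also $c_{t+1}-c_t\ge\eta$ and $\beta_t-\beta_{t+1}\ge\eta^4$. The identity $\eta G_t=\beta_t-\gamma^T$ shows that, for $\eta\le z\le\Gamma^{\mathsf B}$, the linear piece of $N$ containing $z$ has
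$$\text{length }(1+O(\eta))\,\eta z\quad\text{and slope }(1+O(\eta))/(\eta z).\tag{8}$$
Hence, for $2\eta\le z\le\Gamma^{\mathsf B}/2$ and $z'-z=O^*(\eta z)$,
$$N(z')=N(z)+(z'-z)/(\eta z)+O^*(\eta).\tag{9}$$

**Special strategies.** A *suffix* strategy is one of the form $0\cdots01\cdots1$. Let $\mathbf b_A=001\cdots1$ and $\rho(\mathbf a)=q(\mathbf a)-q(\mathbf b_A)$.

For a vertex $u$, let $\mathbf b_u(0)$ and $\mathbf b_u(1)$ be the consecutive suffix strategies whose quantities satisfy $y_u\le t_u-\frac12<y_u+\chi_u$. By (8), $\eta L\le\chi_u=O^*(\eta L)$.

For an edge $e=uw$, let $\mathbf b_e(k)$ reject exactly the two rounds $t_u+k<t_w+2-k$, and put $\rho_e(k)=\rho(\mathbf b_e(k))$. Any strategy that rejects exactly two rounds $t<t'$ has
$$\rho=(1-\gamma^{t-1})+(\gamma-\gamma^{t'-1})=\eta(t+t'-3)+O(\eta^2t'^2).\tag{10}$$
Thus $\rho_e(0)=(1+o(1))\,\eta(t_u+t_w)$. The increments $\rho_e(k+1)-\rho_e(k)=\eta(\gamma^{t_u+k-1}-\gamma^{t_w-k})$ are positive, and
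$$\rho_e(k+1)-\rho_e(k)=\eta^2(t_w-t_u)(1+O^*(1/L))\quad\text{for }|k|\le n^4.\tag{11}$$

**The distribution.** Put $\Delta=n^4\eta^2L$, so that $\Delta T=o(1)$. Define
$$f_A=\tfrac12\Delta\,(N(B_3)-N(B_1)),\qquad\kappa(y)=K_{\mathbf 1}(y)+f_AK_{\mathbf b_A}(y),$$
$$\phi_u=\kappa(y_u)-\kappa(y_u+\chi_u),\qquad g_e(\rho)=\Delta N(\rho)+\mu_eN(B_2-\rho),$$
where $\mu_e$ is determined by $g_e(\rho_e(0))=g_e(\rho_e(1))$. By (P2) and (8),
$$\eta\le\phi_u=O^*(\eta L),\qquad \mu_e=(2+o(1))\Delta/\rho_e(0),\qquad n\eta/4\le\mu_e=O^*(\eta).$$

The table lists the types in increasing order of valuation, with their unnormalized masses and their gaps to the next type.

| Type | Mass $f$ | Gap $\delta$ |
|---|---|---|
| zero | $0$ | $1$ |
| vertices $u=1,\dots,n$ | $\theta\phi_u+\theta^2\phi_u'$ | $\theta$ |
| anchor $A$ | $f_A$ | $\Delta$ |
| edges $e=uw$, by increasing $t_u+t_w$ | $\theta\ell$ | $\theta\ell\mu_e+\theta^2\mu_e'$ |
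| top | $1$ | none |

The numbers $\phi_u'$ and $\mu_e'$ are fixed in Step 3. They are polynomially bounded and independent of $\theta$. Expand (4) as
$$\Lambda=\Lambda_0+\theta\Lambda_1+\theta^2\Lambda_2+\theta^3\Lambda_3+\theta^4\Lambda_4.$$
All coefficients are bounded by $n^{O(C_1)}$. We take $\theta=n^{-C_2}$, with $C_2$ sufficiently large in terms of $C_1$. Then the gaps and the masses of nonzero types are positive, and a loss of $\eta^7$ in one coefficient outweighs all later terms.

**Step 1: top and anchor.** We have
$$\Lambda_0=|\mathbf a^{\rm top}|+f_A|\mathbf a^A|+\Delta K_{\mathbf a^{\rm top}}(q(\mathbf a^A)).$$
By (P2), any $\mathbf a^{\rm top}\ne\mathbf 1$ loses at least 1. Let $\mathbf a^{\rm top}=\mathbf 1$. If the anchor rejects $j$ rounds, the last term is at most $\Delta N(B_j)$. It is smaller by at least $\Delta\eta^4$ unless these are the first $j$ rounds.

The sequence $N(B_j)$ has second differences at most $-\eta^4$. So the choice of $f_A$ makes $j=2$ best, by a margin of at least $\Delta\eta^4/2$. Every optimal profile therefore has $\mathbf a^{\rm top}=\mathbf 1$ and $\mathbf a^A=\mathbf b_A$. We fix these from now on.

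**Step 2: first order.** Now $\Lambda_1=\sum_u\Psi_u(\mathbf a^u)+\ell\sum_e\Psi_e(\mathbf a^e)$, where
$$\Psi_u(\mathbf a)=\phi_u|\mathbf a|+\kappa(q(\mathbf a)),\qquad\Psi_e(\mathbf a)=|\mathbf a|+\Delta K_{\mathbf a}(q(\mathbf b_A))+\mu_eN(B_2-\rho(\mathbf a)).$$
The order of a profile forces $\rho(\mathbf a^u)\le0\le\rho(\mathbf a^e)$.

*Vertices.* On $[0,q(\mathbf b_A)]$, $\kappa$ is concave with slope at most $-1$. For a given $|\mathbf a|$, the suffix strategy is therefore best, by at least $\eta^4$. Along suffix strategies, $\Psi_u$ has second differences at most $-\eta^4$, and it takes equal values at $\mathbf b_u(0)$ and $\mathbf b_u(1)$. So these two maximize $\Psi_u$, and every other strategy loses at least $\eta^4$.

*Edges.* By (P2), $\Psi_e(\mathbf a)\le|\mathbf a|+g_e(\rho(\mathbf a))$, with equality at $\mathbf b_e(k)$ for $|k|\le n^4$. The function $g_e$ is concave on $[0,B_2]$, so $g_e\le g_e(\rho_e(0))$ outside $I=(\rho_e(0),\rho_e(1))$. Inside $I$, we have $g_e\le g_e(\rho_e(0))+\Delta T$. Compare a strategy $\mathbf a$ with $\mathbf b_e(0)$.

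- If $\mathbf a$ has at least three rejections, it loses at least $1-\Delta T$.
- If $\mathbf a$ has at most one rejection, then $B_2-\rho\le1$. By (8), it loses at least $\mu_e(N(3/2)-N(1))-2-\Delta T\ge n/16-3$.
- Suppose $\mathbf a$ has two rejections and $\rho(\mathbf a)$ is at distance at least $4\eta\rho_e(0)$ from $I$. By (8), $N$ has a kink on each side of $I$ at a positive distance of at most $2\eta\rho_e(0)$. Beyond it, $g_e$ falls at rate at least $\Delta\eta$. The loss is at least $2\Delta\eta^2\rho_e(0)\ge\eta^5$.
- Otherwise, $\mathbf a$ rejects two rounds $t<t'$ and $\rho(\mathbf a)=\rho_e(0)+O^*(\eta^2L)$. The first equality in (10) gives $t'=O^*(L)$, and the second then gives $t+t'=t_u+t_w+2$. So $\mathbf a=\mathbf b_e(k)$ for some $k$. Since $4\eta\rho_e(0)\le25n^3\eta^2L$, monotonicity and (11) give $|k|\le n^4$.

Call a profile a *candidate* if $\mathbf a^u=\mathbf b_u(s_u)$ with $s_u\in\{0,1\}$, and $\mathbf a^e=\mathbf b_e(k_e)$ with $|k_e|\le n^4$. All such lists are correctly ordered. We have shown that every optimal profile is a candidate, and that every candidate with all $k_e\in\{0,1\}$ maximizes $\Lambda_1$. The *base* profile is the candidate with all variables equal to 0.

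**Step 3: second order.** For candidates, (P2) gives
$$\begin{aligned}\Lambda_2={}&\ell\sum_{e,x}K_{\mathbf a^e}(q(\mathbf a^x))+\sum_{x<u}\phi_uN\big(q(\mathbf a^u)-q(\mathbf a^x)\big)+\ell^2\sum_{e'<e}\mu_{e'}N\big(\rho_e(k_e)-\rho_{e'}(k_{e'})\big)\\&+\sum_u\phi_u'|\mathbf a^u|+\sum_e\mu_e'N(B_2-\rho_e(k_e)),\end{aligned}\tag{12}$$
where $x$ and $u$ range over vertices. Put $J=\ell\eta^2L$ and
$$J_u=\ell\chi_u(c_{t_u+1}-c_{t_u})\ge J,\qquad J_u'=\ell\chi_u(c_{t_u+2}-c_{t_u+1})\ge J.$$
Let $\deg^+(u)$ count the neighbours $w>u$. We tune the remaining parameters at the base profile:

- $\phi_u'$ is chosen so that switching $s_u$ alone to 1 changes $\Lambda_2$ by $J-\deg^+(u)J_u$.
- $\mu_e'$ is chosen so that switching $k_e$ alone to 1 leaves $\Lambda_2$ unchanged.

Each condition is a linear equation in one unknown, whose coefficient has absolute value at least $\eta^2$. So the solutions exist and are polynomially bounded.

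*The first sum.* Suppose $\mathbf a$ rejects exactly the rounds $t<t'=O^*(L)$. Its $j$-th purchase occurs in round
$$\pi_j=j+\mathbb 1[j\ge t]+\mathbb 1[j\ge t'-1].$$
For $j=O^*(L)$, its first $j$ purchases have quantity $j-O^*(\eta L^2)$. Hence every $y\in[y_x,y_x+\chi_x]$ falls inside purchase number $t_x$, and
$$K_{\mathbf a}(y)=T-1-t_x-c_{\pi_{t_x}}\Big(y-\sum_{j<t_x}\beta_{\pi_j}\Big).\tag{13}$$
Expanding in $\eta$ and using $y=t_x-\frac12+O^*(\eta L)$, we get
$$K_{\mathbf a}(y)=T-2-y-\eta\Big[\sum_{j<t_x}(\pi_j-1)+\tfrac12(\pi_{t_x}-1)\Big]+O^*(\eta^2L^3).$$
Up to a term that depends only on $x$, the bracket equals $(t_x+\frac12-t)^++(t_x+\frac32-t')^+$. For $\mathbf a=\mathbf b_e(k)$, these expressions are affine on $|k|\le n^4$, with two exceptions: $(\frac12-k)^+$ at $x=u$ and $(k-\frac12)^+$ at $x=w$. These two add up to $|k-\frac12|$.

*The other sums.* By (9), the second sum is affine in the $s_u$ up to $O^*(\eta^2L)$.

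In the third sum, the arguments are at least $\eta L/2$ and vary by $O^*(\eta^2L)$. By (9), this sum is affine in the numbers $\rho_e(k_e)$ up to $O^*(\eta^2L)$. By (11), it is then affine in the $k_e$ up to $O^*(\eta)$, with coefficients $O^*(\eta L)$.

By (8) and (11), the change in the $e$-th term of the last sum from $k_e=0$ to $k_e=k$ is $k(1+O^*(1/L))$ times its change from 0 to 1. The latter cancels the changes in the first and third sums at the base profile, so it is $O^*(\eta L)$. This term is therefore also affine up to $O^*(\eta)$.

Altogether, as a function of $k_e$,
$$\Lambda_2=\text{const}+\lambda_ek_e-\ell\eta\,|k_e-\tfrac12|+O^*(\eta),$$
where $\lambda_e$ does not depend on the other variables. The tuning of $\mu'_e$ forces $\lambda_e=O^*(\eta)$. For large $C_1$, replacing any $k_e\notin\{0,1\}$ by 0 thus increases $\Lambda_2$, and it does not decrease $\Lambda_1$. So $\theta\Lambda_1+\theta^2\Lambda_2$ is maximized over candidates at binary values of all variables.

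**Step 4: the graph.** On binary variables, $\Lambda_2$ is a multilinear quadratic polynomial whose linear coefficients were fixed in Step 3. The second and third sums of (12) contribute quadratic coefficients of size $O^*(\eta^2L)=O^*(J/\ell)$.

By (13), switching $s_x$ to 1 changes $K_{\mathbf a^e}(q(\mathbf a^x))$ by exactly $-\chi_xc_{\pi_{t_x}}$. When $k_e$ goes from 0 to 1, $\pi_{t_u}$ goes from $t_u+1$ to $t_u$, and $\pi_{t_w}$ goes from $t_w+1$ to $t_w+2$. No other $\pi_{t_x}$ moves. So the first sum contributes the quadratic terms $k_e(J_us_u-J_w's_w)$. Consequently,
$$\Lambda_2-\Lambda_2(\text{base})=J\sum_us_u-\sum_{e=uw}\big[J_us_u(1-k_e)+J_w's_wk_e\big]+O^*(J/\ell).$$
With the best $k_e$, an edge costs nothing unless both of its ends are selected, and then it costs at least $J$. The size of a vertex set minus the number of edges inside it is at most $\alpha$. Hence the main term has maximum $J\alpha$, and
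$$\max\Lambda=\Lambda(\text{base})+\theta^2J(\alpha+o(1)).$$

All numbers above, including $\Lambda(\text{base})$, are rational and computable in time $\mathrm{poly}(n)$. The total mass and the positive valuations lie in $[1,1+o(1)]$. Normalizing the masses and halving the valuations multiplies $\Lambda$ by a known factor of at least $1/4$. Since $n\le T=\mathrm{poly}(n)$, knowing OPT within $T^{-c}$ determines $\alpha$, for a suitable constant $c$.

To obtain a density, spread each atom uniformly over $[v_i,v_i+h]$ for a sufficiently small inverse-polynomial $h$. By Lemma 1(b), this changes OPT by at most $hT$.

Finally, the accuracy required is $\varepsilon=1/\mathrm{poly}(n)$. A running time $\mathrm{poly}(\Gamma^{\mathsf S},1/\varepsilon)$ would compute $\alpha$ in polynomial time. A running time $\mathrm{poly}(\Gamma^{\mathsf S})\,2^{(1/\varepsilon)^{o(1)}}$ would compute it in time $2^{o(n)}$, which the Exponential Time Hypothesis excludes [6]. ∎
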